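# Predicting more accurate probabilities by ranking more than once

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression turns a ranker into a probability estimator. Existing guarantees bound the resulting squared error by the square root of the ranker's AUC regret. This paper shows that the square root is due to a few examples that can be identified from the isotonic fit. Once a fraction $\beta$ is set aside, the error on the rest is at most the regret divided by $\beta$. Ranking the examples set aside again gives a cascade in which $r$ rankers of regret $\varepsilon$ yield squared error at most $4\varepsilon^{1-2^{-r}}$. For every $r$, this is optimal among reweighting schemes up to an absolute constant. We also prove generalization bounds. For a correctly specified model, the cascade improves the worst-case rate of AUC maximization with isotonic regression from $n^{-1/4}$ to $n^{-1/2}$.

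## 1. Introduction

Bipartite ranking asks for scores that place positive examples above negative ones. An ordering alone is often not enough to act on: pricing an advertisement or treating a patient requires a probability. Menon et al. (2012) proposed to obtain one by training a ranker and passing its scores to isotonic regression, a method they call Rank + IR. Their bound on its training error, and the later regret bound of Narasimhan and Agarwal (2013), both scale with the square root of the ranking error.

In this paper, we show how to remove the square root. We first strengthen the guarantee for a single ranker, proving that the squared error is *linear* in the AUC regret outside a small, explicit set (Theorem 1). We then train a new ranker on that set, and repeat. Two rankers raise the exponent from $1/2$ to $3/4$, three raise it to $7/8$, and about $\log_2\log_2(1/\varepsilon)$ give error $O(\varepsilon)$ (Theorem 2). No scheme based on reweighting examples has better exponents (Proposition 1). The gain persists on a finite sample, even though later rankers see little data (Theorem 4).

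We begin with the facts about AUC and isotonic regression that we need, and review the known guarantees. We then present the cascade and its analysis. We end with two synthetic distributions that give lower bounds.

Our notation is as follows. A labelled example $(x,y)\in\mathcal X\times\{0,1\}$ has distribution $P$, with $\eta(x)=\Pr[y=1|x]$ and base rate $\pi=\Pr[y=1]$. A ranker is a function $s:\mathcal X\to\mathbb R$. Primes denote an independent copy, and we abbreviate $s(x),s(x')$ to $s,s'$, and likewise for other functions. We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$, and $\hat P,\hat{\mathbb E}$ for the empirical distribution of a sample and its expectation. The *error* of an estimate $\hat\eta$ is $\mathbb E(\hat\eta-\eta)^2$. We assume measurability throughout.

## 2. Background and motivation

We measure a ranker by how far its area under the ROC curve falls short of the best possible.

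**Definition 1.** *The AUC of $s$ is*
$$\mathscr A(s)=\Pr[s>s'\mid y=1,y'=0]+\tfrac12\Pr[s=s'\mid y=1,y'=0],$$
*and its regret is $\operatorname{reg}(s)=\mathscr A(\eta)-\mathscr A(s)$.*

It is convenient to rescale the AUC as
$$U(s)=\mathbb E[(y-y')\operatorname{sgn}(s-s')]=2\pi(1-\pi)(2\mathscr A(s)-1).$$
Replacing the labels by their conditional means shows that $U(s)\le U^*:=\mathbb E|\eta-\eta'|$, with equality when $\eta$ is a nondecreasing function of $s$. Hence
$$U^*-U(s)=4\pi(1-\pi)\operatorname{reg}(s)\le\operatorname{reg}(s).\tag{1}$$

The *isotonic fit* of $s$ is $p=g(s)$, where $g$ minimizes $\mathbb E(y-g(s))^2$ over nondecreasing functions $g:\mathbb R\to[0,1]$. On a sample, the pool adjacent violators (PAV) algorithm computes it. The fit exists for every distribution, and has two standard properties (Barlow et al., 1972):
$$\mathbb E[y\mid p]=p,\qquad \mathbb E[(y-p)h(s)]\le0\ \text{ for all bounded nondecreasing }h.\tag{2}$$
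The first says that $p$ is calibrated. The second, with $h(t)=\mathbb E\operatorname{sgn}(t-s')$, gives
$$U(s)=2\,\mathbb E[y\,h(s)]\le2\,\mathbb E[p\,h(s)]=\mathbb E|p-p'|.\tag{3}$$
This is a form of the known fact that PAV cannot lower the AUC (Fawcett & Niculescu-Mizil, 2007).

## 3. Analysis of existing guarantees

We now review what is known about the error of $p$, and what limits it.

### 3.1. Bounds on the training error

Menon et al. (2012) show that a calibrated Bayes-optimal ranker equals $\eta$. For an imperfect ranker, their Proposition 2 bounds the training square loss by $\frac12\sqrt{\hat\pi(1-\hat\pi)(1-\hat{\mathscr A})}$, where $\hat\pi$ and $\hat{\mathscr A}$ are the empirical base rate and AUC. They point out that this does not bound the test error.

The constant $\frac12$ is too small. If the labels in increasing order of score are $1,0,1,0$, then $\hat{\mathscr A}=\frac14$, and the fit is constant with loss $\frac14>\frac{\sqrt3}8$. The form of the bound is nevertheless correct.

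### 3.2. Bounds on the regret

Under regularity conditions on the scores, Narasimhan and Agarwal (2013) prove that
$$\mathbb E(p-\eta)^2\le\sqrt{8\pi(1-\pi)\operatorname{reg}(s)}.\tag{4}$$
They also give a version in which $g$ is learned from a separate sample. This is the strongest published general bound of its kind that we know of. Regret bounds cover the training-set setting too: take the training indices as the examples, so that $\eta=y$ and $\operatorname{reg}(s)=1-\hat{\mathscr A}$.

### 3.3. Why one ranker is not enough

A sharper analysis of Rank + IR cannot remove the square root, for two reasons.

**Concentrated mistakes.** Suppose a ranker's only flaw is to tie a set of mass $m$, on half of which $\eta=\frac14$ and on half of which $\eta=\frac34$. A pair is affected only when both of its members lie in the set, so the regret has order $m^2$. Yet every function of the score has error at least $m/16$.

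**Sampling noise.** The empirical AUC fluctuates at scale $n^{-1/2}$, and so can miss such a flaw when $m\approx n^{-1/4}$. Section 5.2 shows that this happens for linear rankers in the plane.

## 4. Extracting probabilities from several rankers

If an example's prediction is far from its true probability, it is wrongly ordered against the examples whose predictions lie in between. AUC therefore detects the mistake unless few predictions lie in between. This suggests distrusting the fit only where its values are sparse.

### 4.1. Where isotonic regression is accurate

We make sparsity precise as follows.

**Definition 2.** *Let $\mu$ be a distribution on $[0,1]$ and let $\beta\in(0,1]$. Put*
$$\Phi(t)=\int|t-q|\,d\mu(q),\qquad\psi(t)=\Phi(t)-\beta t^2,$$
*and let $\underline\psi$ be the greatest convex minorant of $\psi$ on $[0,1]$. The $\beta$-gaps of $\mu$ are the connected components of $\{t:\underline\psi(t)<\psi(t)\}$.*

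Since $\psi$ is continuous, the gaps are disjoint open subintervals of $(0,1)$. On each one, $\underline\psi$ is the chord of $\psi$ between the endpoints. If $\mu$ has finite support, then $\psi$ is concave between support points, so the gaps come from the lower convex hull of finitely many points. After sorting, this takes linear time.

A *tangent* at $q$ to a convex function on $[0,1]$ is an affine function $L_q$ that lies below it on $[0,1]$ and touches it at $q$. If $u<v$, then $L_v-L_u$ is affine, nonpositive at $u$ and nonnegative at $v$. Thus
$$L_v\le L_u\ \text{ on }[0,u],\qquad L_v\ge L_u\ \text{ on }[v,1].\tag{5}$$

**Lemma 1.** *The $\beta$-gaps have total $\mu$-mass at most $\beta$. Further, let $\lambda(q)$ be the length of the gap containing $q$, or $0$ if there is none. Then $\Phi$ has tangents $L_q$, with slopes in $[-2,2]$, such that for all $q,t\in[0,1]$,*
$$\Phi(t)-L_q(t)\ge\beta\,\big(|t-q|-\lambda(q)\big)_+^2.\tag{6}$$

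*Proof.* On a gap $(u,v)$ the function $\psi$ lies above its chord, so its one-sided derivatives satisfy $\psi'_+(u)\ge\psi'_-(v)$. Therefore
$$2\mu((u,v))=\Phi'_-(v)-\Phi'_+(u)\le2\beta(v-u).$$
Summing over the gaps proves the first claim.

Suppose $q$ is in no gap. Let $\sigma$ be the right derivative of $\underline\psi$ at $q$, or the left derivative if $q=1$. Then $\psi(t)\ge\psi(q)+\sigma(t-q)$ for all $t$. Adding $\beta t^2$ gives
$$\Phi(t)\ge\Phi(q)+(\sigma+2\beta q)(t-q)+\beta(t-q)^2.$$
We take $L_q(t)$ to be the sum of the first two terms on the right, and (6) follows.

Suppose $q$ is in a gap $(u,v)$, and let $L_q$ be any tangent. Neither $u$ nor $v$ is in a gap. For $t\ge v$, Equation 5 gives
$$\Phi(t)-L_q(t)\ge\Phi(t)-L_v(t)\ge\beta(t-v)^2,$$
which implies (6). The case $t\le u$ is symmetric. For $u<t<v$, the right side of (6) is zero.

Finally, $\Phi$ is 1-Lipschitz, so tangents at interior points have slopes in $[-1,1]$. The slope of $L_0$ is $\inf_{t>0}\{(\Phi(t)-\Phi(0))/t-\beta t\}$, which lies in $[-2,1]$. Symmetrically, the slope of $L_1$ lies in $[-1,2]$. □

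We can now bound the error outside the gaps, with no assumption on the distribution or the ranker.

**Theorem 1.** *Let $p$ be the isotonic fit of a ranker $s$. For $\beta\in(0,1]$, let $G$ be the union of the $\beta$-gaps of the distribution of $p$. Then $\Pr[p\in G]\le\beta$, and*
$$\mathbb E\big[(p-\eta)^2;\,p\notin G\big]\le\frac{4\pi(1-\pi)\operatorname{reg}(s)}{\beta}.$$

*Proof.* Lemma 1 gives the first claim, and also
$$\beta\,\mathbb E\big[(p-\eta)^2;\,p\notin G\big]\le\mathbb E\,\Phi(\eta)-\mathbb E\,L_p(\eta).$$
By (2), $\mathbb E[\eta\mid p]=p$. Jensen's inequality then gives
$$\mathbb E\,\Phi(\eta)=\mathbb E|\eta-p'|\le\mathbb E|\eta-\eta'|=U^*.$$
Since $L_p$ is affine, calibration and (3) give
$$\mathbb E\,L_p(\eta)=\mathbb E\,L_p(p)=\mathbb E|p-p'|\ge U(s).$$
Now apply (1). □

The set $G$ depends only on the histogram of the predictions, so no knowledge of $\eta$ is needed to find it.

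The error bound can hold with equality for every $\beta$. Let $s$ be uniform on $[0,1]$ with probability $\beta$, and $0$ otherwise. Given $s$, let $\eta\in\{0,1\}$ have mean $s$. Then $p=s$ and $\psi$ is affine, so there are no gaps. The error is $\beta/6$, and $U^*-U(s)=\beta^2/6$.

### 4.2. Our proposal: a cascade of rankers

Theorem 1 tells us which predictions to keep. We hand the remaining examples to a new ranker. A cascade with $r$ stages works on a distribution $P$ as follows.

1. Train a ranker $s$ on $P$, and compute its isotonic fit $p$. If $r=1$, output $p$.
2. Choose $\beta$, and compute $G$ as in Theorem 1. Predict $p(x)$ whenever $p(x)\notin G$.
3. Defer all other examples to a cascade with $r-1$ stages, trained on $P(\cdot\mid p\in G)$.

We stop early if the deferred set has probability zero. A stage with base rate $0$ or $1$ predicts that constant, with no error.

Conditioning on a set of examples leaves $\eta$ unchanged. In particular, a class of rankers that is correctly specified for the first stage is correctly specified for all of them.

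### 4.3. Justification of the cascade

Each extra ranker halves the distance between the exponent and $1$.

**Theorem 2.** *Let $0<\varepsilon\le\frac1{16}$. Suppose each ranker has regret at most $\varepsilon$ on the distribution of its stage. When $j$ stages remain, including the current one, use $\beta=\sqrt{\pi_j(1-\pi_j)}\,(16\varepsilon)^{2^{-j}}$, where $\pi_j$ is the current base rate. Then the cascade with $r$ stages satisfies*
$$\mathbb E(\hat\eta-\eta)^2\le\tfrac12\sqrt{\pi(1-\pi)}\;(16\varepsilon)^{1-2^{-r}}\le4\,\varepsilon^{1-2^{-r}}.$$
*In particular, its error is at most $8\varepsilon$ once $r\ge\log_2\log_2(1/\varepsilon)$.*

*Proof.* Write $\gamma=16\varepsilon$ and $\kappa=\sqrt{\pi(1-\pi)}\le\frac12$, so that the first stage has $\beta=\kappa\gamma^{2^{-r}}$. Define $G$ with this $\beta$, even if $r=1$.

We use induction on $r$. Conditionally on $p\in G$, the error is at most $\frac14\gamma^{1-2^{1-r}}$. For $r=1$, this holds because $\mathbb E[(p-\eta)^2\mid p]$ is the variance of a variable in $[0,1]$. For $r\ge2$, it follows from the induction hypothesis. By Theorem 1, the total error is at most
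$$\frac{\kappa^2\gamma}{4\beta}+\frac\beta4\,\gamma^{1-2^{1-r}}=\frac\kappa2\,\gamma^{1-2^{-r}}.$$
For the last claim, note that $\varepsilon^{-2^{-r}}\le2$ for such $r$. □

With $r=1$ the cascade is Rank + IR, and the bound is (4) with $4$ in place of $8$. With $r\ge2$ the exponent improves. This uses the assumption that the later rankers are also good, which we examine in Section 4.4. If $\varepsilon$ is unknown, one can take $\beta=\frac12$ throughout. Summing Theorem 1 over the stages then bounds the error by $4\varepsilon+2^{-r-2}$.

The argument extends to other proper losses. Let $H$ be convex and continuously differentiable on $[0,1]$, scaled so that $H'(1)-H'(0)=2$. The proper loss with Bayes risk $-H$ has pointwise regret
$$D(\eta,p)=H(\eta)-H(p)-H'(p)(\eta-p).$$
Use $\psi=\Phi-\beta H$ in Definition 2. The proof of Lemma 1 then bounds the mass of a gap $(u,v)$ by $\beta(H'(v)-H'(u))/2$, and gives $\Phi(t)-L_q(t)\ge\beta D(t,q)$ for $q$ outside the gaps. So Theorem 1 holds with $D$ in place of the square. Moreover,
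$$\mathbb E[D(\eta,p)\mid p]\le pH(1)+(1-p)H(0)-H(p)\le2p(1-p)\le\tfrac12,$$
so Theorem 2 holds for $D$ with its bounds doubled.

### 4.4. Learning from a finite sample

We next let the ranker, its fit and its gaps all come from the same sample. We need only that, for some $\Delta>0$,
$$\big|P[s\in J,\,y=j]-\hat P[s\in J,\,y=j]\big|\le\Delta\quad\text{for all intervals }J\subseteq\mathbb R\text{ and }j\in\{0,1\}.\tag{7}$$
Say that a class $\mathcal S$ of rankers has *dimension* $V\ge1$ if the sets $\{x:s(x)>t\}$, for $s\in\mathcal S$ and $t\in\mathbb R$, have VC dimension at most $V$. Linear rankers on $\mathbb R^d$ have dimension $d+1$. By the VC inequality (see Boucheron et al., 2005), with probability at least $1-\delta$ over $n$ iid examples, (7) holds for all $s\in\mathcal S$ with
$$\Delta=c\sqrt{(V+\log(1/\delta))/n},\tag{8}$$
where $c$ is an absolute constant.

Write $\hat U(s)$ for $U(s)$ computed under $\hat P$. The next result bounds test error in terms of training AUC.

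**Theorem 3.** *Suppose (7) holds, and let $\beta\in(0,1]$. Let $p=g(s)$ be the isotonic fit under $\hat P$, with any nondecreasing extension $g:\mathbb R\to[0,1]$. Let $G$ be the union of those $\beta$-gaps of the empirical distribution of $p$ that are longer than $\Delta/\beta$. Then, under $P$, we have $\Pr[p\in G]\le3\beta$ and*
$$\mathbb E\big[(p-\eta)^2;\,p\notin G\big]\le\frac{2(U^*-\hat U(s))+50\Delta}{\beta}.$$

*Proof.* Put $\ell=\Delta/\beta$. The set $G$ consists of at most $1/\ell$ intervals, and the preimage of each under $g$ is an interval. Lemma 1 and (7) give $\Pr[p\in G]\le\beta+2\Delta/\ell=3\beta$.

Let $\Phi(t)=\hat{\mathbb E}|t-p|$, with tangents $L_q$ from Lemma 1. Let $\Psi(t)=\mathbb E|t-\eta|$, with tangents $M_q$ whose slopes lie in $[-1,1]$. For each label $j$, the function $f=L_{g(\cdot)}(j)$ is monotone by (5), and $|f|\le3$. Write
$$f=\int_0^3\big(\mathbf 1[f>t]-\mathbf 1[f<-t]\big)\,dt,$$
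and apply (7) to each indicator and each label. The same argument applies to $M$, so
$$|(\mathbb E-\hat{\mathbb E})L_p(y)|\le12\Delta,\qquad|(\mathbb E-\hat{\mathbb E})M_p(y)|\le12\Delta.$$

The fit is calibrated under $\hat P$, and tangents are affine. Hence
$$\mathbb E\,\Phi(\eta)=\hat{\mathbb E}\,\Psi(p)=\hat{\mathbb E}\,M_p(y)\le\mathbb E\,M_p(\eta)+12\Delta\le\mathbb E\,\Psi(\eta)+12\Delta=U^*+12\Delta,$$
where the first step exchanges the two expectations. Using (3) under $\hat P$,
$$\mathbb E\,L_p(\eta)=\mathbb E\,L_p(y)\ge\hat{\mathbb E}\,\Phi(p)-12\Delta\ge\hat U(s)-12\Delta.$$
Outside $G$ we have $\lambda(p)\le\ell$. Subtracting the last two displays and using (6),
$$\beta\,\mathbb E\big[(|p-\eta|-\ell)_+^2;\,p\notin G\big]\le U^*-\hat U(s)+24\Delta.$$
To finish, use $z^2\le2(z-\ell)_+^2+2\ell$ for $z\in[0,1]$. □

We now account for the whole cascade, including the loss of data from stage to stage. Set
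$$b_k=2^{1-(5/4)^k},\qquad\beta_k=\frac{b_k}{3b_{k-1}},\qquad n_k=\lfloor2^{-k}n\rfloor,\qquad V_k=V+\log\frac{2^{k+1}}\delta,$$
and let $r$ be the least positive integer with $b_r\le n^{-1/2}$. Thus $r=O(\log\log n)$.

Stage $k$ receives its own batch of $n_k$ examples, and trains on the $N_k$ of them that all earlier stages defer. It chooses $G$ as in Theorem 3, with $\beta=\beta_k$ and $\Delta=\Delta_k:=c\sqrt{V_k/N_k}$. The last stage keeps all its predictions. If $N_k=0$, stage $k$ predicts $\frac12$ and the cascade ends.

**Theorem 4.** *Let $\mathcal S$ have dimension $V$, and let $\eta$ be a nondecreasing function of some $s^*\in\mathcal S$. Suppose that, on any sample containing both labels, the ranking algorithm returns a member of $\mathcal S$ whose empirical AUC is at least that of $s^*$ minus $\varepsilon\ge0$. On other samples it may return any member of $\mathcal S$. Then, with probability at least $1-\delta$, this cascade satisfies*
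$$\mathbb E(\hat\eta-\eta)^2\le C\left(\varepsilon+\sqrt{\frac{V+\log(1/\delta)}n}\right),$$
*where $C$ is an absolute constant.*

*Proof.* The error is at most $1$, so we may assume that $n$ exceeds any fixed constant. Then $n\ge2^r$, and $n_k\ge2^{-k-1}n$ for all $k\le r$.

Let $m_0=1$, and let $m_k$ be the probability that a test example reaches stage $k$ and has its fitted value in that stage's set $G$. Given the earlier batches and $N_k$, the training examples of stage $k$ are iid from the distribution of that stage. By (8), condition (7) holds there for all of $\mathcal S$ with $\Delta_k$, except with probability $2^{-k-1}\delta$. If $n_km_{k-1}\ge8V_k$, the Chernoff bound gives $N_k\ge n_km_{k-1}/2$, except with probability $e^{-V_k}\le2^{-k-1}\delta$. These failure probabilities sum to at most $\delta$ over the stages. Assume that no failure occurs. Theorem 3 then gives $m_k\le3\beta_km_{k-1}$, so $m_k\le b_k$.

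Fix a stage $k$ with $N_k\ge1$, and compute $U$, $U^*$ and $\hat U$ for that stage. In the formula $U(s^*)=2\,\mathbb E[y(1-y')\operatorname{sgn}(s^*(x)-s^*(x'))]$, replace the distribution of each of the two examples in turn by the empirical one. By (7), each replacement changes the value by at most $4\Delta_k$. Since $U(s^*)=U^*$, the learned ranker satisfies
$$\hat U(s)\ge\hat U(s^*)-\varepsilon\ge U^*-\varepsilon-8\Delta_k.$$
By Theorem 3, the predictions of stage $k$ outside its set $G$ contribute at most $m_{k-1}(2\varepsilon+66\Delta_k)/\beta_k$ to the error.

If $n_km_{k-1}\ge8V_k$, then $m_{k-1}\Delta_k\le c\sqrt{2b_{k-1}V_k/n_k}$. Otherwise, and in particular if $N_k=0$, the contribution is at most $m_{k-1}\le\sqrt{8b_{k-1}V_k/n_k}$. Also $1/\beta_k\le4b_{k-1}^{-1/4}$. In both cases, the contribution is at most a constant times
$$b_{k-1}^{1/4}\Big(\varepsilon+\sqrt{V_k/n_k}\Big).$$
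Since $b_k$ decreases doubly exponentially, $\sum_kb_{k-1}^{1/4}2^{k/2}\sqrt{k+2}$ is finite, and the contributions sum to the claimed order. The remaining examples contribute at most $m_r\le n^{-1/2}$. □

For comparison, apply Theorem 3 to a single exact AUC maximizer, bound the error on $G$ by $3\beta$, and optimize $\beta$. This gives order $(V/n)^{1/4}$ for Rank + IR at fixed confidence. We show below that this exponent cannot be improved.

### 4.5. Comparison to earlier work

The closest results are those of Menon et al. (2012) and Narasimhan and Agarwal (2013), discussed in Section 3. Wüthrich (2023) shows that the Gini index identifies the true regression function among calibrated predictors, which corresponds to zero regret. Rossellini et al. (2026) bound the calibration error of isotonic regression, which is a different quantity from its distance to $\eta$.

Several of our ingredients have precedents. Hand (2009) observed that AUC averages misclassification losses over costs drawn from the model's own score distribution; our function $\Phi$ expresses this idea. The mass bound in Lemma 1 is a version of F. Riesz's rising sun lemma. Doubly exponential schedules are familiar from batched bandits (Perchet et al., 2016).

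Passing difficult examples to a second model is the idea behind delegating classifiers (Ferri et al., 2004). These defer when a prediction has low confidence, whereas we defer when few other examples receive a similar prediction. Long and Servedio (2007) and Clémençon and Vayatis (2009) also train on subsets of the examples, with the aim of raising AUC. The probing reduction (Langford & Zadrozny, 2005) has squared error linear in the regret, but calls a classifier over a range of costs.

Theorem 4 concerns what can be extracted from an AUC optimizer, and does not claim the best rate over all estimators. For linear scores, joint least squares over the weights and the link attains squared error of order $n^{-2/3}$, up to logarithms and under regularity conditions (Balabdaoui et al., 2019). Nor do we address the computational cost of optimizing AUC.

## 5. Lower bounds on synthetic distributions

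We test the analysis on two explicit distributions. The first shows that Theorem 2 is tight. The second shows that Rank + IR does not attain the rate of Theorem 4.

### 5.1. Results for any reweighting scheme

We compare against every method that reweights examples using the scores it has already obtained.

**Definition 3.** *In each round, an $r$-round reweighting scheme chooses any number of weights $\omega(x)\ge0$ with $\mathbb E\,\omega=1$. Each weight must be a function of the scores received in earlier rounds. For each weight, the scheme receives a ranker whose regret is at most $\varepsilon$ under the distribution $\omega\,dP$. After $r$ rounds, it outputs a function of all the scores received.*

The cascade is such a scheme, with one ranker per round.

**Proposition 1.** *For every $r\ge1$ and $\varepsilon\in(0,1)$, there are a distribution and valid replies for which every $r$-round reweighting scheme has error at least $\frac1{16}\varepsilon^{1-2^{-r}}$.*

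*Proof.* Put $\rho=\varepsilon^{2^{-r}}$, $t_k=\rho^{2^k-1}$ and $a=t_r/2$. Let $x$ be uniform on $[0,1]$, with $\eta=\frac34$ on $[0,a]$ and $\eta=\frac14$ elsewhere. Answer every request in round $k$ with $s_k=\mathbf 1[x\le t_k]$.

A weight chosen in round $k$ is constant on $[0,t_{k-1}]$, so its value there is at most $1/t_{k-1}$. The only pairs with different $\eta$ that $s_k$ fails to order correctly are the ties between $[0,a]$ and $(a,t_k]$. Under the reweighted distribution, therefore,
$$U^*-U(s_k)\le2\cdot\frac12\cdot\frac{a\,t_k}{t_{k-1}^2}=a\rho=\frac\varepsilon2.$$
The reweighted base rate lies in $[\frac14,\frac34]$. By (1), the regret is at most $2\varepsilon/3$, so the replies are valid.

The output is constant on $[0,t_r]$, where $\eta$ has variance $\frac1{16}$. Its error is thus at least $t_r/16=\varepsilon^{1-2^{-r}}/16$. □

Theorem 2 is therefore within a factor of $64$ of the best worst-case error, for all $r$ and all $\varepsilon\le\frac1{16}$. In particular, $\log_2\log_2(1/\varepsilon)-O(1)$ rounds are necessary to reach error $O(\varepsilon)$.

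### 5.2. Results for a single AUC maximizer

We now show that sampling noise alone produces the failure described in Section 3.3.

**Proposition 2.** *There is a constant $c_0>0$ such that, for all large $n$, some distribution on $\mathbb R^2\times\{0,1\}$ has the following properties. First, $\eta$ is a nondecreasing function of a linear score. Second, with probability at least $c_0$ over $n$ examples, every linear maximizer $w$ of the empirical AUC and every nondecreasing $g$ satisfy*
$$\mathbb E\big(g(w^Tx)-\eta\big)^2\ge n^{-1/4}/8.$$

*Proof.* Denote the corners of the unit square by $00,01,10,11$. Give mass $a=n^{-1/4}$ to each of $01$ and $11$, and mass $\frac12-a$ to each of the others. Let $\eta=\frac34$ at $11$ and $\eta=\frac14$ elsewhere. This is a nondecreasing function of $x_1+x_2$.

For corners $u,v$, let $T(u,v)$ be the sum of $y_i-y_j$ over training examples $i$ at $u$ and $j$ at $v$. Put $Z=T(11,01)+T(10,00)$ and $W=T(11,10)+T(01,00)$. For the ranker $w^Tx$,
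$$\tfrac{n^2}2\,\hat U=Z\operatorname{sgn}(w_1)+W\operatorname{sgn}(w_2)+T(11,00)\operatorname{sgn}(w_1+w_2)+T(01,10)\operatorname{sgn}(w_2-w_1).$$

Each $T(u,v)$ is the product of the two corner counts and the difference of the two label means. The law of large numbers and the central limit theorem give the following limits.

- $T(11,10)/n^{7/4}$ and $T(11,00)/n^{7/4}$ tend to $\frac14$ in probability.
- $T(01,00)$ and $T(01,10)$ are $O_P(n^{11/8})$.
- $T(11,01)/n^{3/2}$ tends to $\frac12$ in probability.
- $T(10,00)/n^{3/2}$ tends to $\mathcal N(0,\frac3{64})$ in distribution.

So, with probability tending to a positive constant, we have $W>0$, $T(11,00)>0$ and $Z<-|T(01,10)|$.

On this event, $w=(-1,2)$ has strictly larger empirical AUC than any $w$ with $w_1>0$. Every maximizer thus has $w_1\le0$, and the prediction at $01$ is at least that at $11$. The true probabilities there are $\frac14$ and $\frac34$, so these corners contribute error at least $2a/16$. □

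## 6. Conclusion and future work

The squared error of isotonic regression is linear in the AUC regret, except on a small set that the fit itself reveals. Ranking that set again improves the exponent of the known bounds from $\frac12$ to $1-2^{-r}$, which is optimal for $r$ rounds of reweighting. Our lower bound does not cover schemes that alter labels or add artificial examples, and it does not settle the dependence on the base rate for rare events. These cases, along with an evaluation of the cascade on real data, are natural next steps.
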